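\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Diagonal Riccati Margins and a Dimension-Free Hadamard Product Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $A$, $B$ be real square matrices, or bounded real operators on $\ell^2$, where $A$ has negative diagonal entries. We show that the best $L^2$-gain bound that a diagonal Lyapunov-Krasovskii functional can certify for the associated time-delay system is exactly the largest norm of $(A\circ S_{11}+B\circ S_{12})^{-1}$ over correlation matrices $S$, and that the pair is diagonally Riccati stable if and only if each of these inverses exists. This makes a theorem of Aleksandrov, Mason and Vorob'eva quantitative and extends it to infinite dimensions. Correlation matrices of rank at most $k$ determine the reciprocal of the gain bound to within $(\|A\|+3\|B\|)/\sqrt{k}$. We prove that the order $k^{-1/2}$ is optimal among estimates independent of the dimension, even when $B=0$.
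\end{abstract}

\section{Background and Introduction}

Verriest \cite{VERR} asked for which pairs $(A,B)$ the inequality
\begin{equation}\label{eq:Ricc}
A^TP+PA+Q+PBQ^{-1}B^TP\prec 0
\end{equation}
has solutions $P\succ0$, $Q\succ0$. Any such solution gives a Lyapunov-Krasovskii functional
\begin{equation}\label{eq:LK}
\mathcal V=x(t)^TPx(t)+\int_{t-\tau}^t x(s)^TQx(s)\,ds
\end{equation}
for the system $\dot x(t)=Ax(t)+Bx(t-\tau)$, whatever the delay $\tau\ge0$. The pair is \emph{diagonally Riccati stable} if $P$ and $Q$ can be chosen diagonal. The diagonal entries of \eqref{eq:Ricc} show that this requires $a_{ii}<0$ for all $i$.

We treat finite and infinite systems together. The index set $\mathcal I$ is $\{1,\ldots,n\}$ or $\mathbb N$, and $A,B,P,Q$ are bounded operators on the real space $\ell^2=\ell^2(\mathcal I)$, identified with their matrices. For self-adjoint $L$, we write $L\succeq0$ if $L$ is positive semi-definite, and $L\succ0$ if $L\succeq\varepsilon I$ for some $\varepsilon>0$. The \emph{lower norm} of an operator is $\nu(L)=\inf_{\|z\|=1}\|Lz\|$; for a finite matrix it is the smallest singular value. For real $a$, put $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. A finite matrix $L$ is a \emph{P-matrix} if its principal minors are positive or, equivalently, if $\max_i z_i(Lz)_i>0$ for all $z\ne0$.

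Let $\mathcal C$ be the set of \emph{correlation matrices}
$$S=\begin{pmatrix}S_{11}&S_{12}\\ S_{12}^T&S_{22}\end{pmatrix}$$
with blocks indexed by $\mathcal I\times\mathcal I$. Thus $S$ is real symmetric with unit diagonal, and its finite principal submatrices are positive semi-definite. With $\circ$ denoting the Hadamard (entrywise) product, set
$$L_S=A\circ S_{11}+B\circ S_{12},\qquad \sigma(A,B)=\inf_{S\in\mathcal C}\nu(L_S).$$

Our starting point is the following result of Aleksandrov, Mason and Vorob'eva \cite{AMV}. The case $B=0$ is due to Kraaijevanger \cite{KRA}, and the proofs rest on the theorems of the alternative in \cite{BBP,AM}.

\begin{theorem}\label{thm:AMV}
A pair $A,B\in\R^{n\times n}$ is diagonally Riccati stable if and only if $-L_S$ is a P-matrix for every $S\in\mathcal C$.
\end{theorem}

For $B=0$, Kraaijevanger also gave a form of the test that involves only the diagonal of $A$ and $\det L_S$. Gumus and Xu \cite{GX} obtained a Hadamard product test for common diagonal Lyapunov solutions. For unrestricted $P$ and $Q$, Humpherys \cite{HUM} has recently characterised Riccati stability through the resolvent family of the pair. A related line of work shows that scaling bounds for the structured singular value become exact once the uncertainty is allowed to be operator valued \cite{BFKT,BGH}. As for gain bounds, diagonal certificates are known to be exact for finite positive systems \cite{TL,BRI}, and sufficient conditions for other systems are given in \cite{SZP}.

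Theorem \ref{thm:AMV} says nothing about how good the solutions of \eqref{eq:Ricc} are, and its condition on principal minors is not sufficient on $\ell^2(\mathbb N)$ (see Section \ref{sec:app}). To measure the quality of a solution we use, for $\rho\ge0$, the inequality
\begin{equation}\label{eq:margin}
\mathcal M_\rho(P,Q):=\begin{pmatrix}A^TP+PA+Q+P^2+\rho^2I&PB\\ B^TP&-Q\end{pmatrix}\preceq0 .
\end{equation}
For the forced system $\dot x(t)=Ax(t)+Bx(t-\tau)+u(t)$, completing the square in $u$ shows that \eqref{eq:margin} holds exactly when the functional \eqref{eq:LK} satisfies $\dot{\mathcal V}\le\|u(t)\|^2-\rho^2\|x(t)\|^2$ for all values of $x(t)$, $x(t-\tau)$ and $u(t)$. A solution with $P,Q\succeq0$ therefore certifies that the $L^2$-gain from $u$ to $x$ is at most $1/\rho$. We call the supremum of the $\rho$ for which \eqref{eq:margin} has diagonal solutions $P,Q\succeq0$ the \emph{diagonal Riccati margin} of the pair.

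In Section \ref{sec:main} we prove that, if $A$ has negative diagonal entries, this margin equals $\sigma(A,B)$, and that diagonal Riccati stability is equivalent to the invertibility of every $L_S$ (Theorem \ref{thm:main}). Both statements hold in infinite dimensions, and no uniform bound on the inverses is assumed. In Section \ref{sec:rank} we show that restricting $S$ to have rank at most $k$ increases $\sigma(A,B)$ by at most $(\|A\|+3\|B\|)/\sqrt k$ (Theorem \ref{thm:rank}). In Section \ref{sec:sharp} we construct finite pairs of bounded norm for which the increase has this order (Theorem \ref{thm:sharp}).

\section{The Diagonal Riccati Margin and Hadamard Products}\label{sec:main}

We begin with a description of $L_S$ that is used throughout. The members of $\mathcal C$ are the Gram matrices of families of unit vectors $v_i,w_i$ $(i\in\mathcal I)$ in a real Hilbert space $\mathcal K$, with $s^{11}_{ij}=\langle v_i,v_j\rangle$ and $s^{12}_{ij}=\langle v_i,w_j\rangle$. The rank of $S$ is at most $k$ precisely when we can take $\mathcal K=\R^k$. We write $|\cdot|$ for the norm in $\mathcal K$.

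An operator $A$ on $\ell^2$ acts on square summable $\mathcal K$-valued sequences by $(AX)_i=\sum_ja_{ij}X_j$. This extension preserves norms and semi-definiteness. Define isometries $V,W$ by $(Vz)_i=z_iv_i$ and $(Wz)_i=z_iw_i$. Then
\begin{equation}\label{eq:Gram}
(L_Sz)_i=\langle v_i,(AVz+BWz)_i\rangle ,
\end{equation}
and in particular $\|L_S\|\le\|A\|+\|B\|$. We abbreviate $\sigma(A,B)$ to $\sigma$ and put $\alpha=\sup_i|a_{ii}|$.

The first lemma shows that the lower bound $\sigma$ survives when the positive entries of $L_Sz$ are discarded.

\begin{lemma}\label{lem:neg}
Suppose that $a_{ii}<0$ for all $i$. Let $S\in\mathcal C$, let $z$ be a nonnegative vector with finite support $\mathcal F$, and put $r=L_Sz$. Then
$$\sum_{i\in\mathcal F}(r_i^-)^2\ge\sigma^2\|z\|^2 .$$
\end{lemma}
\textbf{Proof:} For $i\in\mathcal F$ choose $d_i\in(0,1]$ with $(d_i^{-2}-1)|a_{ii}|z_i=r_i^+$, and set $z_i'=z_i/d_i$. For $i\notin\mathcal F$ set $d_i=z_i'=0$. Let $D$ be the diagonal matrix with entries $d_i$ and let $\hat D=D\oplus D$. Then $S'=\hat DS\hat D+I-\hat D^2$ belongs to $\mathcal C$, and
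$$L_{S'}=DL_SD+(I-D^2)(A\circ I).$$
Hence $L_{S'}z'$ vanishes outside $\mathcal F$, while for $i\in\mathcal F$
$$(L_{S'}z')_i=d_i\big(r_i+(d_i^{-2}-1)a_{ii}z_i\big)=-d_ir_i^- .$$
It follows that $\sigma^2\|z\|^2\le\sigma^2\|z'\|^2\le\|L_{S'}z'\|^2\le\sum_{i\in\mathcal F}(r_i^-)^2$.

\medskip
We can now identify the margin. As in \cite{BBP,AM}, the existence of a solution comes from a separation argument. The device of increasing the diagonal of $H_{22}$ is taken from \cite{AMV}.

\begin{proposition}\label{prop:margin}
Suppose that $a_{ii}<0$ for all $i$, and let $\rho\ge0$. Then \eqref{eq:margin} has bounded diagonal solutions $P,Q\succeq0$ if and only if $\rho\le\sigma$.
\end{proposition}
\textbf{Proof:} Suppose that $P,Q$ are such solutions, and let $S\in\mathcal C$, $z\in\ell^2$. Evaluate the quadratic form of \eqref{eq:margin} at $(Vz,Wz)$. The terms containing $Q$ cancel, since $|(Vz)_i|=|(Wz)_i|$. By \eqref{eq:Gram} we obtain
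$$2\langle Pz,L_Sz\rangle+\|Pz\|^2+\rho^2\|z\|^2\le0 .$$
Thus $\rho^2\|z\|^2\le\|L_Sz\|^2-\|L_Sz+Pz\|^2\le\|L_Sz\|^2$, and so $\rho\le\sigma$.

For the converse it suffices to solve \eqref{eq:margin} with $\rho=\sigma$. If $\sigma=0$ take $P=Q=0$. Otherwise, fix $0\le\rho<\sigma$ and a finite set $\mathcal F\subseteq\mathcal I$. Let $\mathcal M^{\mathcal F}_\rho(P,Q)$ be the principal submatrix of $\mathcal M_\rho(P,Q)$ on the two copies of $\mathcal F$. For diagonal $P,Q$ it involves only the entries $p_i,q_i$ with $i\in\mathcal F$. We claim that it is negative definite for some $p_i,q_i\ge0$.

Suppose not. Consider the set of symmetric matrices $Y$ such that $Y\succeq\mathcal M^{\mathcal F}_\rho(P,Q)$ for some $p_i,q_i\ge0$. It is convex, because $p_i^2$ is a convex function of $p_i$, and it is disjoint from the open cone of negative definite matrices. Separating the two sets gives a non-zero $H\succeq0$, partitioned conformally, with $\mathrm{tr}(H\mathcal M^{\mathcal F}_\rho(P,Q))\ge0$ for all $p_i,q_i\ge0$. Explicitly,
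\begin{equation}\label{eq:sep}
\sum_{i\in\mathcal F}\Big(2p_iu_i+(p_i^2+\rho^2)h^{11}_{ii}+q_i(h^{11}_{ii}-h^{22}_{ii})\Big)\ge0,\qquad u_i=\sum_{j\in\mathcal F}(a_{ij}h^{11}_{ij}+b_{ij}h^{12}_{ij}).
\end{equation}
Letting $q_i\to\infty$ gives $h^{11}_{ii}\ge h^{22}_{ii}$. Hence the vector $z$ with $z_i=(h_{ii}^{11})^{1/2}$ on $\mathcal F$, and zero elsewhere, is non-zero. Increase each $h^{22}_{ii}$ to $h^{11}_{ii}$. The resulting matrix is positive semi-definite, so it is the Gram matrix of vectors $z_iv_i,z_iw_i$ $(i\in\mathcal F)$ with $|v_i|=|w_i|=1$. Choosing arbitrary unit vectors for the other indices, we get $S\in\mathcal C$ such that $u_i=z_ir_i$, where $r=L_Sz$. In \eqref{eq:sep} take $Q=0$, and take $p_i=r_i^-/z_i$ on the support of $z$ and $p_i=0$ elsewhere. This gives
$$\rho^2\|z\|^2\ge\sum_{z_i>0}(r_i^-)^2,$$
which contradicts Lemma \ref{lem:neg}. The claim follows.

The diagonal entries of $\mathcal M^{\mathcal F}_\rho(P,Q)\preceq0$ give
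\begin{equation}\label{eq:diag}
p_i^2+q_i+\rho^2\le2|a_{ii}|p_i ,
\end{equation}
so that $p_i\le2\alpha$ and $q_i\le\alpha^2-\rho^2$. Apply the claim to finite sets increasing to $\mathcal I$ and to values of $\rho$ increasing to $\sigma$. Along a subsequence, every $p_i$ and $q_i$ converges. The limits define bounded diagonal $P,Q\succeq0$ for which every finite principal submatrix of $\mathcal M_\sigma(P,Q)$ is negative semi-definite. As this operator is bounded, $\mathcal M_\sigma(P,Q)\preceq0$.

\medskip
In infinite dimensions $\{L_S\}$ need not be compact in norm, so it is not evident that $\sigma>0$ when each $L_S$ is invertible. The next lemma settles this by a gliding hump argument. An analogous statement for limit operators was proved by Lindner and Seidel \cite{LS}.

\begin{lemma}\label{lem:attain}
There is an $S\in\mathcal C$ with $\nu(L_S)=\sigma$.
\end{lemma}
\textbf{Proof:} Choose $S^m\in\mathcal C$ and unit vectors $z^m$ with $\|L_mz^m\|\to\sigma$, where $L_m=L_{S^m}$. After passing to a subsequence, $S^m\to S\in\mathcal C$ entrywise and $z^m\to z$ weakly. The entries of $L_m$ are dominated by $|a_{ij}|+|b_{ij}|$, so each row and each column of $L_m$ converges in $\ell^2$. Since the $L_m$ are uniformly bounded, $L_m\to L_S$ and $L_m^T\to L_S^T$ strongly.

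Suppose first that $z\ne0$, and put $y^m=z^m-z$. Then $\|y^m\|^2\to1-\|z\|^2$. Moreover $L_mz\to L_Sz$ in norm, and $L_my^m\to0$ weakly by the strong convergence of $L_m^T$. Therefore
$$\sigma^2=\|L_Sz\|^2+\lim_m\|L_my^m\|^2\ge\|L_Sz\|^2+\sigma^2(1-\|z\|^2),$$
and $\nu(L_S)\le\sigma$ as required.

Now suppose that $z=0$, so that $\mathcal I=\mathbb N$. After passing to a further subsequence, we can partition $\mathbb N$ into consecutive finite intervals $\mathcal F_m$ whose coordinate projections $E_m$ satisfy $\|z^m-E_mz^m\|\to0$. Let $S'\in\mathcal C$ be the direct sum over $m$ of the principal submatrices of $S^m$ on the two copies of $\mathcal F_m$. Then $L_{S'}E_mz^m=E_mL_mE_mz^m$ has norm at most $\sigma+o(1)$, while $\|E_mz^m\|\to1$. Hence $\nu(L_{S'})\le\sigma$.

\medskip
The following is our main result.

\begin{theorem}\label{thm:main}
Let $A,B$ be bounded operators on $\ell^2(\mathcal I)$, with $\mathcal I$ finite or countable, and suppose that $a_{ii}<0$ for all $i$. Then
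\begin{equation}\label{eq:minmax}
\max\{\rho\ge0:\ \mathcal M_\rho(P,Q)\preceq0\text{ for some bounded diagonal }P,Q\succeq0\}=\min_{S\in\mathcal C}\nu(L_S)=\sigma .
\end{equation}
Moreover, the following are equivalent.
\begin{itemize}
\item[(i)] The pair $(A,B)$ is diagonally Riccati stable.
\item[(ii)] $\sigma>0$.
\item[(iii)] For every $S\in\mathcal C$, the operator $A\circ S_{11}+B\circ S_{12}$ has a bounded inverse.
\end{itemize}
When they hold, $1/\sigma=\max_{S\in\mathcal C}\|L_S^{-1}\|$, and \eqref{eq:Ricc} has diagonal solutions with
\begin{equation}\label{eq:bounds}
\frac{\sigma^2}{2\alpha}I\preceq P\preceq2\alpha I,\qquad\frac{\sigma^2}{2}I\preceq Q\preceq\alpha^2I .
\end{equation}
\end{theorem}
\textbf{Proof:} Proposition \ref{prop:margin} and Lemma \ref{lem:attain} give \eqref{eq:minmax}. Let $\mathcal R(P,Q)$ be the block operator in \eqref{eq:margin} with the terms $P^2+\rho^2I$ removed. For $Q\succ0$, taking a Schur complement shows that \eqref{eq:Ricc} is equivalent to $\mathcal R(P,Q)\prec0$.

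Assume (i), so that $\mathcal R(P,Q)\preceq-\varepsilon I$ for some diagonal $P,Q\succ0$ and $\varepsilon>0$. Then $\mathcal M_\rho(sP,sQ)\preceq0$ whenever $s^2\|P\|^2+\rho^2\le s\varepsilon$. This holds for suitable small $s,\rho>0$, and (ii) follows.

Assume (ii), and take diagonal $P,Q_0\succeq0$ with $\mathcal M_\sigma(P,Q_0)\preceq0$. With $Q=Q_0+\frac12\sigma^2I$ we have $\mathcal R(P,Q)\preceq-\frac12\sigma^2I$. Applying \eqref{eq:diag} to $P,Q_0$ with $\rho=\sigma$ gives \eqref{eq:bounds}, so (i) holds.

Still assuming (ii), let $S\in\mathcal C$. The operators $L_{(1-s)I+sS}$, $0\le s\le1$, depend affinely on $s$ and have lower norm at least $\sigma$. The one at $s=0$ is diagonal, and hence invertible. By the Neumann series, invertibility propagates in steps of fixed length to $s=1$. This proves (iii).

Finally, (iii) implies (ii) by Lemma \ref{lem:attain}. The formula for $1/\sigma$ holds because $\nu(L)=\|L^{-1}\|^{-1}$ for invertible $L$.

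\subsection{Applications}\label{sec:app}

Recall that $A$ is \emph{Metzler} if its off-diagonal entries are nonnegative, and \emph{Hurwitz} if its spectrum lies in the open left half-plane. For finite matrices, the stability criterion below is in \cite{AM}, and gain formulae of this kind appear in \cite{TL,BRI}. Theorem \ref{thm:main} gives both for infinite systems.

\begin{corollary}
Let $A,B$ be bounded operators on $\ell^2$, with $A$ Metzler and $B$ entrywise nonnegative. Then $(A,B)$ is diagonally Riccati stable if and only if $A+B$ is Hurwitz. In that case its diagonal Riccati margin is $\|(A+B)^{-1}\|^{-1}$.
\end{corollary}
\textbf{Proof:} Evaluating $\mathcal R(P,Q)\prec0$ at vectors $(x,x)$ gives $(A+B)^TP+P(A+B)\prec0$, which proves necessity. If $A+B$ is Hurwitz, then $N=-(A+B)^{-1}=\int_0^\infty e^{t(A+B)}dt$ is entrywise nonnegative. The diagonal of $-(A+B)N=I$ shows that $a_{ii}\le a_{ii}+b_{ii}<0$. With absolute values and inequalities taken entrywise, we then have $|L_Sz|\ge-(A+B)|z|$, and hence $|z|\le N|L_Sz|$. So $\nu(L_S)\ge1/\|N\|$ for all $S\in\mathcal C$, with equality when every entry of $S$ is $1$. Now apply Theorem \ref{thm:main}.

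\medskip
\emph{Remark on condition numbers and principal minors}

By \eqref{eq:bounds}, the condition number of $P$ can be kept at most $4\alpha^2/\sigma^2$. This is optimal up to a constant factor. Take $n\ge2$ and $A=-I$, and let the only non-zero entries of $B$ be $b_{i+1,i}=2$. Each $I+L_S$ is nilpotent with norm at most $2$, so $\sigma\ge2^{-n}$. For diagonal $P,Q\succ0$, \eqref{eq:Ricc} reads
$$q_1<2p_1,\qquad 4p_{i+1}^2/q_i<2p_{i+1}-q_{i+1}\quad(1\le i<n).$$
Since $2p-q\le p^2/q$, it forces $q_i>4q_{i+1}$; it also forces $2p_n<q_{n-1}$. Thus $p_1/p_n>4^{n-2}\ge1/(16\sigma^2)$. For the same pair on $\ell^2(\mathbb N)$, these inequalities rule out $Q\succ0$, although every finite principal minor of every $-L_S$ equals $1$.

\section{Test Matrices of Bounded Rank}\label{sec:rank}

For $k\ge1$, let
$$\sigma_k=\sigma_k(A,B)=\inf\{\nu(L_S):\ S\in\mathcal C,\ \mathrm{rank}\,S\le k\}.$$
We compare $\sigma_k$ with $\sigma$ by a random projection, an idea that goes back to Johnson and Lindenstrauss \cite{JL}. Only mean square errors matter here, so the dimension does not enter the estimate.

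\begin{theorem}\label{thm:rank}
For all bounded operators $A,B$ on $\ell^2(\mathcal I)$ and all $k\ge1$,
$$\sigma\le\sigma_k\le\sigma+\frac{\|A\|+3\|B\|}{\sqrt k}.$$
\end{theorem}
\textbf{Proof:} The first inequality is clear. Let $S\in\mathcal C$ have Gram vectors $v_i,w_i$, and let $z$ be a finitely supported unit vector. Put $R=AVz+BWz$ and $r=L_Sz$, so that $R_i=r_iv_i+R_i^\perp$ with $R_i^\perp\perp v_i$. By the Gram-Schmidt process, the algebraic span of the $v_i,w_i$ has an orthonormal algebraic basis. Let $G$ be the random linear map that sends the basis vectors to independent $N(0,k^{-1}I_k)$ vectors in $\R^k$. Almost surely we can define
$$v_i'=\frac{Gv_i}{|Gv_i|},\qquad w_i'=\frac{Gw_i}{|Gw_i|},\qquad z_i'=z_i|Gv_i|,\qquad\Delta_i=z_i(|Gv_i|-|Gw_i|)w_i' .$$
The Gram matrix $S'$ of the $v_i',w_i'$ has rank at most $k$, and $\Ex\|z'\|^2=1$. By \eqref{eq:Gram},
\begin{equation}\label{eq:proj}
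(L_{S'}z')_i=\langle v_i',GR_i\rangle+\langle v_i',(B\Delta)_i\rangle .
\end{equation}

The first term equals $r_i|Gv_i|+\langle v_i',GR_i^\perp\rangle$, and $GR_i^\perp$ is independent of $Gv_i$. Hence
$$\sum_i\Ex\langle v_i',GR_i\rangle^2=\sum_i\Big(r_i^2+\frac{|R_i^\perp|^2}{k}\Big)\le\|r\|^2+\frac{(\|A\|+\|B\|)^2}{k}.$$
For the second term, note that $|Gv_i|$ and $|Gw_i|$ have the same mean, and each has variance at most $1/k$ by the Gaussian Poincar\'e inequality. So $\Ex\|\Delta\|^2\le4/k$. Applying Minkowski's inequality to \eqref{eq:proj} gives
$$\sigma_k=\sigma_k(\Ex\|z'\|^2)^{1/2}\le(\Ex\|L_{S'}z'\|^2)^{1/2}\le\|L_Sz\|+\frac{\|A\|+\|B\|}{\sqrt k}+\frac{2\|B\|}{\sqrt k}.$$
It remains to take the infimum over $z$ and $S$.

\medskip
Together with Theorem \ref{thm:main}, this gives a test in which the rank needed depends only on the norms of $A$, $B$ relative to the margin.

\begin{corollary}\label{cor:rank}
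Let $A,B$ be bounded operators on $\ell^2(\mathcal I)$ with $a_{ii}<0$ for all $i$. The pair is diagonally Riccati stable if and only if $\sigma_k>(\|A\|+3\|B\|)/\sqrt k$ for some $k$. For a stable pair, this inequality holds for every $k>(\|A\|+3\|B\|)^2/\sigma^2$.
\end{corollary}

\section{Classes of Pairs for which the Rank Estimate is Sharp}\label{sec:sharp}

When a positive semi-definite linear functional is maximised over correlation matrices, the relative loss caused by a restriction to rank $k$ is only $O(1/k)$ \cite{BOV}. We show that no such improvement is possible in Theorem \ref{thm:rank} or Corollary \ref{cor:rank}. We first construct an operator on a Gaussian $L^2$ space, and then discretise it.

Let $M\ge2$ be an integer, $k=M^2$, $\theta=1/M$ and $d\ge k$. Let $\mathcal H$ be the $L^2$ space of the standard Gaussian measure on $\R^d\times\R^d$, with variables $(x,y)$. Write $\mathcal H_j$ for the span of the Hermite polynomials of total degree $j$. We use the following orthogonal projections:
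\begin{itemize}
\item $\Pi_m$ onto $\mathcal H_{2m+1}$ for $m\ge0$, and $\Pi_{\rm ev}$ onto the sum of the $\mathcal H_j$ with $j$ even;
\item $E$ onto the span of $x_1,\ldots,x_d$, and $E'=\Pi_0-E$ onto the span of $y_1,\ldots,y_d$.
\end{itemize}
The swap $(Jf)(x,y)=f(y,x)$ commutes with $\Pi_{\rm ev}$ and with each $\Pi_m$. Define
\begin{equation}\label{eq:T}
T=J\Big(\sum_{m\ge0}\beta_m\Pi_m-\theta E'\Big),\qquad\beta_m=(-1)^m(1-\theta m)^+ .
\end{equation}
Then $T$ has finite rank, $\|T\|=1$, $\|T-T^*\|=\theta$, and $Tx_a=y_a$ for $1\le a\le d$.

We will also need the weight
$$\Lambda=(M+1)\Pi_{\rm ev}+\sum_{m\ge0}(\min\{m,M\}+1)\Pi_m,\qquad\|f\|_*^2=\langle f,\Lambda f\rangle .$$
It satisfies $\Lambda\succeq I$ and commutes with $T$. Put $\Gamma=I-T^*T$. Both $\Gamma$ and $\Lambda$ are scalar on the range of each of $E$, $E'$, $\Pi_{\rm ev}$ and $\Pi_m$ $(m\ge1)$. Comparing these scalars, using $s\le1-(1-s)^2\le2s$ for $0\le s\le1$, gives
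\begin{equation}\label{eq:Gamma}
\tfrac12\theta\Lambda(I-E)\preceq\Gamma\preceq2\theta\Lambda .
\end{equation}

The alternating signs in \eqref{eq:T} make $T$ almost commute with multiplication by
$$\phi(x,y)=\theta\sum_{a=1}^k(x_a^2-y_a^2).$$
The next lemma expresses this. In it we complexify $\mathcal H$, with inner products linear in the second argument.

\begin{lemma}\label{lem:comm}
Let $U$ be multiplication by $e^{i\phi}$, and let $C_0=34e^5$. For all $f,g\in\mathcal H$,
$$|\langle f,(U-T^*UT)g\rangle|\le C_0\theta\|f\|_*\|g\|_* .$$
\end{lemma}
\textbf{Proof:} Write $\phi=\theta\sum_{a=1}^{2k}\epsilon_a\xi_a^2$, where the $\xi_a$ are the coordinates occurring in $\phi$ and the signs $\epsilon_a$ sum to zero. Let $\partial_a=\partial/\partial\xi_a$. On polynomials, multiplication by $\xi_a$ is $\partial_a+\partial_a^*$, and $[\partial_a,\partial_a^*]=I$. Hence
$$\phi=\phi_-+\phi_0+\phi_-^*,\qquad\phi_-=\theta\sum_a\epsilon_a\partial_a^2,\qquad\phi_0=2\theta\sum_a\epsilon_aN_a .$$
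Here $N_a=\partial_a^*\partial_a$ multiplies a product of Hermite polynomials by its degree in $\xi_a$. For $f\in\mathcal H_j$, we have $\phi_0f\in\mathcal H_j$ with $\|\phi_0f\|\le2\theta j\|f\|$, and $\phi_-f\in\mathcal H_{j-2}$ with
$$\|\phi_-f\|^2\le2k\theta^2\sum_a\|\partial_a^2f\|^2=2\sum_a\langle f,N_a(N_a-1)f\rangle\le2j^2\|f\|^2 .$$
Thus $\phi$ preserves parity, and on odd functions it is block tridiagonal with
\begin{equation}\label{eq:blocks}
\|\Pi_m\phi\Pi_m\|\le4\theta(m+1),\qquad\|\Pi_m\phi\Pi_{m+1}\|=\|\Pi_{m+1}\phi\Pi_m\|\le5(m+1).
\end{equation}

We claim that
\begin{equation}\label{eq:comms}
\|\Lambda^{-1/2}[\Lambda,\phi]\Lambda^{-1/2}\|\le10,\qquad\|\Lambda^{-1/2}[T,\phi]\Lambda^{-1/2}\|\le32\theta .
\end{equation}
Both commutators vanish on even functions. Up to sign, the only non-zero blocks of $[\Lambda,\phi]$ are $\Pi_m\phi\Pi_{m+1}$ and $\Pi_{m+1}\phi\Pi_m$ with $m<M$. Since $\Lambda\Pi_m=(m+1)\Pi_m$ for $m\le M$, the first bound follows from \eqref{eq:blocks}.

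For the second, let $T_0=J\sum_m\beta_m\Pi_m$. As $\phi J=-J\phi$, the $(m,m')$ block of $[T_0,\phi]$ is $(\beta_m+\beta_{m'})J\Pi_m\phi\Pi_{m'}$. For $m<M$ we have $|2\beta_m|\le2$ and $|\beta_m+\beta_{m+1}|=\theta$, and both quantities vanish for $m\ge M$. So \eqref{eq:blocks} gives
$$\|\Lambda^{-1/2}[T_0,\phi]\Lambda^{-1/2}\|\le8\theta+5\theta+5\theta .$$
The remaining part of $T$ is $-\theta JE'=-\theta\Pi_0JE'\Pi_0$. Its commutator with $\phi$ has norm at most $2\theta\|\phi\Pi_0\|\le2\theta(4\theta+5)\le14\theta$. This proves \eqref{eq:comms}.

Let $U_t$ be multiplication by $e^{it\phi}$. If $K$ has finite rank and the ranges of $K$ and $K^*$ consist of polynomials, then $U_t^*KU_t$ is differentiable in norm, with derivative $iU_t^*[K,\phi]U_t$. Apply this with $K=\Lambda-(M+1)I$. The first bound in \eqref{eq:comms} and Gronwall's inequality give
$$\|U_tf\|_*\le e^{5|t|}\|f\|_* .$$
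Applying it with $K=T$ gives $[T,U]=i\int_0^1U_{1-t}[T,\phi]U_t\,dt$, and hence
$$|\langle f,[T,U]g\rangle|\le32e^5\theta\|f\|_*\|g\|_* .$$
By \eqref{eq:Gamma} we also have $|\langle f,\Gamma Ug\rangle|\le2e^5\theta\|f\|_*\|g\|_*$. The lemma now follows from the identity $U-T^*UT=\Gamma U+T^*[T,U]$ and the inequality $\|Tf\|_*\le\|f\|_*$.

\medskip
Operators act on vector valued functions componentwise, and inner products are summed over the components. By the Cauchy-Schwarz inequality, Lemma \ref{lem:comm} remains valid for such functions.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $c_0>0$ such that every square integrable $F:\R^d\times\R^d\to\R^k$ satisfies
$$\Ex\big(|F|^2-|TF|^2\big)^+\ge c_0\theta\|F\|^2 .$$
\end{lemma}
\textbf{Proof:} Assume $\|F\|=1$. Put $h=|F|^2-|TF|^2$ and $\delta=\theta^{-1}\Ex|h|$. Since $\Ex h=\langle F,\Gamma F\rangle\ge0$, we have $\Ex h^+\ge\delta\theta/2$. It is therefore enough to bound $\delta$ from below.

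Write $F=F_0+Z$ with $F_0=EF$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:Z}
\|Z\|^2\le\|Z\|_*^2\le2\delta,\qquad1-2\delta\le\|F_0\|^2=\|F_0\|_*^2\le1 .
\end{equation}
There is a $k\times d$ matrix $G$ with $F_0=Gx$ and $TF_0=Gy$. Applying the same orthogonal change of coordinates to $x$ and $y$ leaves $T$, $E$ and $\Lambda$ unchanged. As $G$ has rank at most $k$, we may therefore assume that $|Gx|^2=\sum_{a=1}^k\mu_ax_a^2$, where $\sum_a\mu_a=\|F_0\|^2$.

By symmetry, $\Ex[e^{i\phi}(x_a^2-y_a^2)]$ is the same for all $a\le k$. Since $k\theta^2=1$, it equals $\theta\,\Ex[\phi e^{i\phi}]$. The characteristic function of $\phi$ is $\Ex e^{it\phi}=(1+4t^2/k)^{-k/2}$, and differentiating at $t=1$ gives
$$|\Ex[\phi e^{i\phi}]|=4(1+4/k)^{-k/2-1}\ge\tfrac45e^{-2}>\tfrac1{10}.$$
Consequently
$$|\langle F_0,(U-T^*UT)F_0\rangle|=\big|\Ex\big[e^{i\phi}(|Gx|^2-|Gy|^2)\big]\big|\ge\tfrac1{10}\theta\|F_0\|^2 .$$
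On the other hand, $|\langle F,(U-T^*UT)F\rangle|=|\Ex[e^{i\phi}h]|\le\delta\theta$. Expand this form using $F=F_0+Z$, and estimate the three terms containing $Z$ by Lemma \ref{lem:comm} and \eqref{eq:Z}. After division by $\theta$ we obtain
$$\delta\ge\tfrac1{10}(1-2\delta)-C_0\big(2\sqrt{2\delta}+2\delta\big).$$
This forces $\delta$ to exceed a positive absolute constant.

\medskip
We next pass to finite matrices.

\begin{proposition}\label{prop:B}
There is an absolute constant $c_1>0$ with the following property. For every $k\ge1$ there exist $n,d$ and $B\in\R^{n\times n}$, with $\|B\|\le2$ and $\|B-B^T\|\le1$, such that:
\begin{itemize}
\item[(a)] some non-zero $X\in(\R^d)^n$ satisfies $|X_i|=|(BX)_i|$ for all $i$;
\item[(b)] every $X\in(\R^k)^n$ satisfies $\sum_i\big(|X_i|^2-|(BX)_i|^2\big)^+\ge c_1k^{-1/2}\|X\|^2$.
\end{itemize}
\end{proposition}
\textbf{Proof:} Increasing $k$ by a factor of at most $4$, we may assume that $k=M^2$ with $M\ge2$. Let $\varepsilon=\min\{1/28,\,c_0\theta/42\}$ and choose $d\ge\max\{k,8/\varepsilon^2\}$. The map $\Psi_0:\R^d\to\mathcal H$, $\Psi_0u=u\cdot x$, is an isometry with $T\Psi_0=J\Psi_0$. For a unit vector $u$, rotation invariance gives
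$$\Ex\Big(u\cdot\Big(x-\frac{\sqrt d\,x}{|x|}\Big)\Big)^2=\frac{\Ex(|x|-\sqrt d)^2}{d}\le\frac{\Ex(|x|^2-d)^2}{d^2}=\frac2d\le\frac{\varepsilon^2}4 .$$
Choose a measurable $\eta:\R^d\to\R^d$ that takes finitely many values, all of length $\sqrt d$, and lies within $\varepsilon/2$ of $\sqrt d\,x/|x|$ for $x\ne0$. The map $\Psi u=u\cdot\eta(x)$ satisfies $\|\Psi-\Psi_0\|\le\varepsilon$. Its left inverse $\Psi^\dagger=(\Psi^*\Psi)^{-1}\Psi^*$ thus has norm at most $2$.

Take a partition of $\R^d\times\R^d$, up to null sets, into finitely many cells of positive measure on which $\eta(x)$ and $\eta(y)$ are constant. Let $\Phi$ be the orthogonal projection onto the functions that are constant on cells. Since $T$ has finite rank, we can refine the partition until $T_1=\Phi T\Phi$ satisfies $\|T_1-T\|\le\varepsilon$. Then
$$J\Psi-T_1\Psi=J(\Psi-\Psi_0)+(T-T_1)\Psi_0+T_1(\Psi_0-\Psi)$$
has norm at most $3\varepsilon$. Hence $T_2=T_1+(J\Psi-T_1\Psi)\Psi^\dagger$ satisfies
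$$T_2=\Phi T_2\Phi,\qquad T_2\Psi=J\Psi,\qquad\|T_2-T\|\le7\varepsilon .$$

Let $B$ be the matrix of $T_2$ on the range of $\Phi$, in the orthonormal basis of normalised indicators of cells. Then $\|B\|\le1+7\varepsilon\le2$ and $\|B-B^T\|\le\theta+14\varepsilon\le1$. A function $F$ with value $F_i$ on the $i$th cell, of measure $\pi_i$, has coordinates $X_i=\sqrt{\pi_i}F_i$. The function $F=\eta(x)$ has $T_2F=\eta(y)$, and both have constant length $\sqrt d$. This gives (a). For $\R^k$-valued $F$ we have
$$\Ex\big||T_2F|^2-|TF|^2\big|\le\|T_2-T\|(\|T_2\|+\|T\|)\|F\|^2\le21\varepsilon\|F\|^2\le\tfrac12c_0\theta\|F\|^2 .$$
The sum in (b) equals $\Ex(|F|^2-|T_2F|^2)^+$, so (b) follows from Lemma \ref{lem:gauss}.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ such that, for every $k\ge1$, there is a pair $(A,B)$ of finite real matrices, with $\|A\|+\|B\|\le5$ and $a_{ii}<0$ for all $i$, for which:
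\begin{itemize}
\item[(i)] $(A,B)$ is not diagonally Riccati stable, so that $\sigma(A,B)=0$;
\item[(ii)] $\sigma_k(A,B)\ge c/\sqrt k$, and $-L_S$ is a P-matrix for every $S\in\mathcal C$ of rank at most $k$.
\end{itemize}
The pair can be chosen with $A=-I$. It can also be chosen with $B=0$.
\end{theorem}
\textbf{Proof:} By Theorems \ref{thm:AMV} and \ref{thm:main}, (i) holds if there are $S\in\mathcal C$ and $z\ne0$ with $z_i(L_Sz)_i=0$ for all $i$. By the Cauchy-Schwarz inequality, (ii) holds if
\begin{equation}\label{eq:goal}
\sum_i\big(-z_i(L_Sz)_i\big)^+\ge\frac{c}{\sqrt k}\|z\|^2
\end{equation}
for all $z$ and all $S\in\mathcal C$ of rank at most $k$.

First take $A=-I$, with $B$ as in Proposition \ref{prop:B}. For $X$ as in (a), put $z_i=|X_i|$ and choose unit vectors with $z_iw_i=X_i$ and $z_iv_i=(BX)_i$. Then $L_Sz=0$ by \eqref{eq:Gram}. Now let $S$ have rank at most $k$, let $z$ be arbitrary, and put $X=Wz\in(\R^k)^n$. At each index with $|X_i|\ge|(BX)_i|$,
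$$-z_i(L_Sz)_i\ge|X_i|\big(|X_i|-|(BX)_i|\big)\ge\tfrac12\big(|X_i|^2-|(BX)_i|^2\big).$$
So (b) gives \eqref{eq:goal} for any $c\le c_1/2$.

For the case $B=0$, let $B_1$ be given by Proposition \ref{prop:B} with $2k$ in place of $k$, and set
$$C=\begin{pmatrix}0&B_1\\-B_1&0\end{pmatrix}.$$
If $X$ satisfies (a) for $B_1$, then $(X,X)$ satisfies (a) for $C$. Also, $C$ satisfies (b) for $\R^k$-valued $Y=(Y',Y'')$, with constant $c_1/\sqrt2$. To see this, apply (b) for $B_1$ to $X_i=(Y_i',Y_i'')\in\R^{2k}$ and use $a^++b^+\ge(a+b)^+$.

Since $\|C+C^T\|\le1$, the matrix $I+C$ has an inverse of norm at most $2$. Put
$$A=(C-I)(I+C)^{-1}=I-2(I+C)^{-1},$$
so that $\|A\|\le5$. Given $S$ and $z$, write $Vz=(I+C)Y$. Then $AVz=CY-Y$, and \eqref{eq:Gram} gives
$$-z_i(L_Sz)_i=|Y_i|^2-|(CY)_i|^2,\qquad\|z\|\le3\|Y\| .$$
Every non-zero $Y$ arises in this way from some $S$ and some $z\ne0$, so (a) supplies the required $S$ and $z$ for (i). If $S$ has rank at most $k$, then $Y$ is $\R^k$-valued, and (b) gives \eqref{eq:goal} with $c=c_1/(9\sqrt2)$. Finally, taking $z$ to be the $i$th standard basis vector in \eqref{eq:goal} shows that $a_{ii}<0$.

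\section{Conclusions}

For bounded $A$, $B$ with $a_{ii}<0$, the Hadamard products $A\circ S_{11}+B\circ S_{12}$ determine the diagonal Riccati margin exactly, and their invertibility characterises diagonal Riccati stability in both finite and infinite dimensions. Over pairs of bounded norm and arbitrary dimension, the worst-case error caused by using only test matrices of rank at most $k$ has order exactly $k^{-1/2}$. We have not determined the best constant in Theorem \ref{thm:rank}, nor the smallest dimension in which an error of this order occurs.

\begin{thebibliography}{99}

\bibitem{AM} A. Aleksandrov and O. Mason, Diagonal Riccati stability and applications, \emph{Linear Algebra Appl.} 492 (2016), 38--51.

\bibitem{AMV} A. Aleksandrov, O. Mason and A. Vorob'eva, Diagonal Riccati stability and the Hadamard product, \emph{Linear Algebra Appl.} 534 (2017), 158--173; arXiv:1612.06587.

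\bibitem{BGH} J. A. Ball, G. J. Groenewald and S. ter Horst, Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting, arXiv:1408.0519.

\bibitem{BBP} G. P. Barker, A. Berman and R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, \emph{Linear Multilinear Algebra} 5 (1978), 249--256.

\bibitem{BFKT} H. Bercovici, C. Foias, P. Khargonekar and A. Tannenbaum, On a lifting theorem for the structured singular value, \emph{J. Math. Anal. Appl.} 187 (1994), 617--627.

\bibitem{BRI} C. Briat, Stability and performance analysis of linear positive systems with delays using input-output methods, arXiv:1703.00405.

\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho and F. Vallentin, The positive semidefinite Grothendieck problem with rank constraint, in \emph{Proc. ICALP 2010}, 31--42.

\bibitem{GX} M. Gumus and J. Xu, A new characterization of simultaneous Lyapunov diagonal stability via Hadamard products, \emph{Linear Algebra Appl.} 531 (2017), 220--233.

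\bibitem{HUM} J. Humpherys, Riccati stability without auxiliary matrices, arXiv:2609.06275.

\bibitem{JL} W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, \emph{Contemp. Math.} 26 (1984), 189--206.

\bibitem{KRA} J. F. B. M. Kraaijevanger, A characterization of Lyapunov diagonal stability using Hadamard products, \emph{Linear Algebra Appl.} 151 (1991), 245--254.

\bibitem{LS} M. Lindner and M. Seidel, An affirmative answer to a core issue on limit operators, \emph{J. Funct. Anal.} 267 (2014), 901--917.

\bibitem{SZP} A. Sootla, Y. Zheng and A. Papachristodoulou, On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities, arXiv:1910.02469.

\bibitem{TL} T. Tanaka and C. Langbort, The bounded real lemma for internally positive systems and H-infinity structured static state feedback, \emph{IEEE Trans. Automat. Control} 56 (2011), 2218--2223.

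\bibitem{VERR} E. I. Verriest, Riccati stability, in \emph{Unsolved Problems in Mathematical Systems and Control Theory}, V. D. Blondel and A. Megretski (eds.), Princeton University Press, 2004, 49--53.

\end{thebibliography}

\end{document}
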